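# The Effective Depth of Gaussian Networks with Dependent Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Schröder, Dmitriev, Cui and Loureiro conjectured that deep Gaussian networks of proportional width have the second moments of noisy linear networks, even when their layers are correlated. We determine how much non-linear computation dependence between layers can hide. Suppose that every weight matrix has i.i.d. Gaussian entries, and that any $k$ of these matrices are independent of one another and of the target. We prove that ridge regression on such features can learn a random $\tanh$ teacher of depth $D$ to arbitrary accuracy, with linearly many neurons and samples, if and only if the depth is at least $(k+1)D$. More generally, we find the exact threshold for every pattern of independence among the layers. In particular, the conjectured linearization can fail by the largest possible order at depth three with pairwise independent layers, and at any larger depth with every proper subset of the layers independent.

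## 1 Introduction

A random network whose widths are proportional to the input dimension is a weak learner. Its features behave like a linear function of the input plus noise, so training the readout does not recover the non-linear part of a generic target [2, 3]. Trained networks escape this limitation, and it is natural to ask which statistics of their weights are responsible. The rainbow model [4] proposes the covariance of each layer, aligned with the preceding layers.

Schröder, Dmitriev, Cui and Loureiro [1] studied this model in the proportional regime. They expressed the ridge test error through the population covariances of the features, and proposed a linear recursion for these covariances. They proved the recursion at depth two and conjectured it at all depths. Their ensemble allows correlations between layers, and they stress that such correlations are absent from the recursion. If this extended to general dependence, the laws of the individual layers would determine what the network can learn.

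We find the exact limits of such an extension. Our **main contributions** are:

- We attach an *effective depth* to any list of independence requirements on the layers. It equals $\lfloor L/(k+1)\rfloor$ when any $k$ of the $L$ layers must be independent. We construct $\tanh$ networks with exactly Gaussian layers that meet the requirements and simulate any deep structured feature model of that depth with odd activations.
- We prove a matching lower bound. No coupling of the layers learns a Gaussian teacher that is one layer deeper, even with adaptive covariances and arbitrary Lipschitz activations.
- We give examples that satisfy the listed assumptions of Conjecture 4.3 in [1], in which any two rows of weights are independent, and whose linearization error is of order $\sqrt d$ instead of $O(1)$.

### Related works

**Linearization.** Deep random features with independent layers were analysed in [2, 3]. Recent work treats covariance propagation in random feedforward networks [5] and linear equivalence in recurrent networks [6]. Known departures from the linear or Gaussian picture use large gradient steps [7] or quadratic scaling [8]. Here the scaling is proportional and each layer has exactly its law at initialization.

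**Dependent weights.** Undoing a random layer with its transpose is familiar from weight-tied autoencoders [9], and rotations between layers are central to [4]. The transpose creates a dependence visible in a single pair of layers. To hide it from every proper subset, we adapt Kilian's randomization of group products [10] to the polar factors of the weights.

**Depth separation.** Results such as [11, 12, 13] show that a shallower architecture cannot approximate a deeper one. They do not apply here, since the student may be much deeper than the teacher and its architecture may contain the teacher exactly. The obstruction is the law of the weights. Our use of tensor flattenings follows [14] and, for Hermite tensors, [15].

## 2 Setting

Let $x\sim\mathcal N(0,I_d)$. A network of depth $L$ is a feature map $\varphi(x)=u^L\in\mathbb R^p$ given by

$$u^0=x,\qquad u^\ell=f_\ell(W_\ell u^{\ell-1})\in\mathbb R^{p_\ell}.$$

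We call a matrix with $s$ columns *standard* if its entries are i.i.d. $\mathcal N(0,1/s)$. Given $n$ independent samples, the readout is

$$\hat\theta=\arg\min_\theta\sum_{i\le n}\bigl(y_i-\theta^\top\varphi(x_i)/\sqrt p\bigr)^2+\lambda\|\theta\|^2 .$$

We write $\mathcal E=\mathbb E\,(y-\hat\theta^\top\varphi(x)/\sqrt p)^2$ for the test error, averaged over all randomness.

**Assumption 2.1 (Labels).** The labels are $y=\theta_*^\top\varphi_*(x)/\sqrt d$. The teacher $\varphi_*$ is a $\tanh$ network of depth $D\ge1$ with independent standard $d\times d$ weights $V=(V_1,\dots,V_D)$. The vector $\theta_*$ is uniform on $\{\pm1\}^d$. The inputs, $\theta_*$ and the collection of all weights are independent.

**Definition 2.2 (Effective depth).** A *pattern* is a family $\mathcal I$ of subsets of $\{1,\dots,L\}$ that contains the singletons and is closed under taking subsets. Its *effective depth* $\nu(\mathcal I)$ is the largest number of pairwise disjoint intervals $(a,b]=\{a+1,\dots,b\}$ that do not belong to $\mathcal I$.

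**Definition 2.3 (Ensembles).** Fix $\Lambda\ge1$. A random network is

1. *$\mathcal I$-Gaussian* if $(W_\ell)_{\ell\in S}$ are independent standard matrices for every $S\in\mathcal I$;
2. *$\mathcal I$-rainbow* if, for every non-empty interval $(a,b]\in\mathcal I$, one can write $W_b=ZC^{1/2}$, where $\|C\|\le\Lambda$ and $Z$ is standard and independent of $(C,W_{a+1},\dots,W_{b-1})$.

For a student, these properties are required conditionally on $V$. The joint law of student and teacher is otherwise arbitrary.

Every $\mathcal I$-Gaussian network is $\mathcal I$-rainbow. The Gaussian rainbow networks of [1] with independent white factors are $\mathcal I$-rainbow for the pattern of all subsets, which has $\nu=0$. The pattern of sets of size at most $k$ describes $k$-wise independence and has $\nu=\lfloor L/(k+1)\rfloor$.

**Assumption 2.4 (Proportional regime).** The parameters $L,D,\mathcal I,\Lambda$ are fixed as $d\to\infty$. The widths lie in $[d/\Lambda,\Lambda d]$ and the activations are $\Lambda$-Lipschitz. We call the activations *smooth* if their first $3^D$ derivatives are continuous and bounded by $\Lambda$.

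### Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for the entrywise product. Constants $c,C>0$ depend only on fixed parameters. With $N\sim\mathcal N(0,1)$, set

$$\sigma_1=1,\quad \sigma_{\ell+1}^2=\mathbb E\tanh^2(\sigma_\ell N),\quad \kappa_\ell=\mathbb E\tanh'(\sigma_\ell N),\quad q=3^D,\quad m=\lfloor d/q\rfloor .$$

## 3 Test error of networks with dependent layers

**Theorem 3.1.** *There is $c_D>0$, depending only on $D$, such that the following holds under Assumption 2.1 for every pattern $\mathcal I$.*

*(a) If $\nu(\mathcal I)<D$, then every $\mathcal I$-rainbow student satisfying Assumption 2.4 has*

$$\mathcal E\ge c_D-o(1),$$

*provided $n/\lambda\le d^{1+a}$ for a fixed $a<3^{-D}$. For smooth activations, any $a<1$ is allowed.*

*(b) If $\nu(\mathcal I)\ge D$, then for all $\varepsilon,\lambda>0$ there is $K$ such that, for all large $d$, some $\mathcal I$-Gaussian $\tanh$ student with all widths equal to $Kd$ has*

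$$\mathcal E\le\varepsilon\qquad\text{for every }n\ge Kd .$$

*In particular, for $k$-wise independent layers the threshold is $L=(k+1)D$.*

**Remark 3.2 (Relation to previous results).** The failure to learn non-linear targets with independent layers [2, 3] corresponds to $\nu=0$. The constant $c_D$ does not depend on $\Lambda$, so no constant increase in width or anisotropy compensates for a missing layer. Note also that $\nu$ depends only on the intervals in $\mathcal I$. Further independence requirements that add no interval do not move the threshold.

### 3.1 Proof of Theorem 3.1

There are three ingredients. The first is proved in Appendix A and the other two in Appendix B.

**Simulation.** We split the layers into $D$ blocks. All layers of a block except the last are independent. Together they transmit a noisy copy of their input, rotated by the product of their polar factors. The last layer reads this copy and applies one layer of the target. If any factor is unknown, the rotation is uniformly random and the dependence disappears.

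**Theorem 3.3.** *Let $\nu(\mathcal I)\ge D$, and fix $\varepsilon>0$, $\Lambda$ and odd Lipschitz functions $g_1,\dots,g_D$. There are $K,d_0$ with the following property. Let $d\ge d_0$, and let $\psi$ be a deterministic network with activations $g_1,\dots,g_D$, widths at most $\Lambda d$ and weight norms at most $\Lambda$. Then there are an $\mathcal I$-Gaussian $\tanh$ network $\varphi$ with widths $Kd$ and a deterministic matrix $B$ such that*

$$\|B\|^2\le\varepsilon,\qquad \mathbb E\|B\varphi(x)-\psi(x)\|^2\le\varepsilon d .$$

**Tree features.** Take the complete ternary tree of height $D$, with root $o$. Give each of its $q$ leaves $\omega$ a separate block $x_\omega\in\mathbb R^m$ of input coordinates. Give each vertex $w\ne o$ an orthogonal $m\times m$ matrix $H_w$, and define

$$z_\omega=x_\omega,\qquad z_v=\bigodot_{w\text{ child of }v}H_wz_w,\qquad z=z_o .$$

Disjoint subtrees are independent, so $\mathbb E_x zz^\top=I_m$ by induction. We call $z$ *flat* if $(H_w)_{ij}^2\le 8\log m/m$ for all $w,i,j$.

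To correlate with $z$, a network must reproduce each level of the tree. Each level requires an interval of layers outside $\mathcal I$, which gives the following bound.

**Theorem 3.4.** *Let $z$ be flat with deterministic $H_w$. Let $\varphi$ be $\mathcal I$-rainbow with $\nu(\mathcal I)<D$, and suppose Assumption 2.4 holds. For large $d$, with probability at least $1-e^{-cd}$,*

$$\|\mathbb E_x\,\varphi z^\top\|_F^2\le\begin{cases}C\log d&\text{for smooth activations,}\\ Cd\,(\log d/d)^{1/q}&\text{for Lipschitz activations.}\end{cases}$$

**Overlap with the teacher.** A Gaussian teacher has a component along a tree feature.

**Lemma 3.5.** *There are $\beta_D\ne0$, a fixed set $I_o$ of $m$ output coordinates, and matrices $H_w$ depending only on $V$, such that $z$ is flat with probability $1-o(1)$ and*

$$m^{-1}\,\mathbb E_x\langle z,(\varphi_*)_{I_o}\rangle\to\beta_D\quad\text{in probability.}$$

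*Proof of Theorem 3.1(a).* Apply Theorem 3.4 conditionally on $V$, with $z$ from Lemma 3.5. Now condition on all weights and put $\zeta=\langle(\theta_*)_{I_o},z\rangle/\sqrt m$. Then $\mathbb E\zeta^2=1$ and $\mathbb E[\zeta y]=\beta_D/\sqrt q+o_P(1)$.

Comparing $\hat\theta$ with $0$ gives $\lambda\,\mathbb E\|\hat\theta\|^2\le n\,\mathbb Ey^2\le n$. Hence

$$\bigl|\mathbb E[\zeta\,\hat\theta^\top\varphi/\sqrt p]\bigr|\le\sqrt{\frac n{\lambda pm}}\;\|\mathbb E_x\varphi z^\top\|_F=o_P(1).$$

By Cauchy–Schwarz, the conditional test error is at least $\beta_D^2/q-o_P(1)$. It is non-negative, so the claim follows with $c_D=\beta_D^2/q$. ∎

*Proof of Theorem 3.1(b).* On the event $\max_h\|V_h\|\le3$, apply Theorem 3.3 to $\psi=\varphi_*$ with accuracy $\varepsilon'$. The construction is measurable in $V$. On the complement, which has probability $o(1)$, take independent standard weights and $B=0$.

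The readout $\theta_0=\sqrt{p/d}\,B^\top\theta_*$ has mean squared error at most $\varepsilon'+o(1)$, and $\|\theta_0\|^2\le\varepsilon'p$.

We use a leave-one-out argument [16]. Fit $n+1$ samples, and write $\phi_i=\varphi(x_i)/\sqrt p$, so that $\|\phi_i\|\le1$. By the Sherman–Morrison formula, deleting sample $i$ multiplies its residual by

$$1+\phi_i^\top\Bigl(\sum_{j\ne i}\phi_j\phi_j^\top+\lambda\Bigr)^{-1}\phi_i\le1+\lambda^{-1}.$$

The sum of squared residuals of the full fit is at most the objective at $\theta_0$. Exchangeability therefore gives

$$\mathcal E\le(1+\lambda^{-1})^2\Bigl(\varepsilon'+o(1)+\frac{\lambda\varepsilon'p}{n+1}\Bigr).$$

For $n\ge p$, small $\varepsilon'$ and large $d$, this is at most $\varepsilon$. ∎

## 4 Population covariances under dependence

Let $\Omega=\mathbb E_x\varphi\varphi^\top$. For standard weights, the linearization of [1, Definition 4.2] is

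$$\Omega_0^{\rm lin}=I,\qquad \Omega^{\rm lin}_\ell=(\kappa^1_\ell)^2\,W_\ell\Omega^{\rm lin}_{\ell-1}W_\ell^\top+(\kappa_\ell^*)^2I .$$

Here $\kappa^1_\ell=\mathbb Ef_\ell'(\sqrt{\rho_\ell}N)$ and $(\kappa^*_\ell)^2=\mathbb Ef_\ell(\sqrt{\rho_\ell}N)^2-\rho_\ell(\kappa_\ell^1)^2$, where $\rho_\ell$ is the normalized trace of $\Omega^{\rm lin}_{\ell-1}$.

Consider also a one-layer teacher $g(Vx)$, with $g$ odd and $V$ standard and independent of $W_1$. The prediction for $\Phi=\mathbb E_x\varphi\,g(Vx)^\top$ is

$$\Phi^{\rm lin}=\mathbb E[g'(N)]\,\kappa^1_1\cdots\kappa_L^1\,W_L\cdots W_1V^\top .$$

Conjecture 4.3 of [1] asserts that both approximations have Frobenius error $O(1)$.

**Theorem 4.1.** *Let $L\ge3$ and $\varepsilon>0$, and let $\mathcal I$ consist of all proper subsets of $\{1,\dots,L\}$. Each of the following holds for some $K$ and all large $d$.*

*(a) Some $\mathcal I$-Gaussian $\tanh$ network with widths $Kd$ has $\|\Omega-\Omega_L^{\rm lin}\|_F\ge\sqrt d$ with probability at least $1-\varepsilon$.*

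*(b) Let $V\in\mathbb R^{Kd\times d}$ be standard, and let $g(t)\propto\tanh t-\kappa_1t$ with $\mathbb Eg(N)^2=1$. Some $\tanh$ student with widths $Kd$, which is $\mathcal I$-Gaussian given $V$, has $\Phi^{\rm lin}=0$ and $\|\Phi\|_F\ge\sqrt d$ with probability at least $1-\varepsilon$.*

### 4.1 Proof of Theorem 4.1

Part (a) uses the explicit construction and is proved in Appendix A.4.

For (b), $\mathbb Eg'(N)=0$ gives $\Phi^{\rm lin}=0$. Let $\psi$ be the first $d$ teacher features, so that $\mathbb E_x\|\psi\|^2/d\to1$ in probability. Apply Theorem 3.3 to $\psi$ when the first $d$ rows of $V$ form a matrix of norm at most $3$. Otherwise use independent weights.

Choose the accuracy small enough. Then $\|B\|\le1/2$, and Markov's inequality gives $\mathbb E_x\langle B\varphi,\psi\rangle\ge d/2$ with probability at least $1-\varepsilon$. The left side is at most $\sqrt d\,\|B\|\,\|\Phi\|_F$. ∎

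### 4.2 Discussion of Theorem 4.1

The order $\sqrt d$ is maximal, since all matrices involved have bounded operator norm with high probability. The features are centered and Lipschitz, so the test error formula of [1, Theorem 3.1] still applies with the true covariances.

Every matrix in the examples is standard and every activation is odd. They therefore satisfy conditions (a)–(e) of [1, Assumption 4.1]. Any two distinct rows, from the same matrix or from different ones, are independent, so the accompanying restriction on which rows may be correlated also holds.

The depth-two proof in [1, Appendix B] assumes more: the tuples formed by the $i$-th rows of all matrices are *mutually* independent over $i$. Our examples do not refute the conjecture under that hypothesis. They show that it cannot be replaced by uncorrelatedness, or even by independence of every proper subset of the layers.

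## 5 Concluding remarks

**Weight statistics.** Take $L=(k+1)D$. Theorem 3.3 gives networks that realize a prescribed depth-$D$ representation, although no test that sees only $k$ layers can distinguish them from a random initialization. Gaussian entries and the absence of spectral outliers therefore cannot certify that a network is effectively linear.

**Limitations.** The depth threshold is exact, but we do not optimize $c_D$ or the dependence of $K$ on $\varepsilon$. The test error lower bound uses the norm control provided by the ridge penalty. The couplings are constructed, and we do not claim that gradient descent produces them.

## A Construction of the coupling

### A.1 Technical background

Limits of random variables are in probability. A standard $s\times p$ matrix with $s\le p$ has all singular values in $1\pm(\sqrt{s/p}+t)$ with probability at least $1-2e^{-pt^2/2}$ [17].

For a standard square matrix, write the polar decomposition as $W=Q|W|$, where $|W|=(W^\top W)^{1/2}$. The factor $Q$ is Haar distributed. By the quarter-circle law, the normalized trace of $|W|$ tends to $\chi=8/(3\pi)$.

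**Lemma A.1.** *Let $p\to\infty$.*

*(i) Let $Y\in\mathbb R^{p\times s}$, with $s$ fixed, have a law invariant under left multiplication by orthogonal matrices, and suppose $Y^\top Y/p\to\Sigma$. If $F$ is $C^1$ with polynomially bounded gradient, its average over the rows of $Y$ tends to $\mathbb EF(\mathcal N(0,\Sigma))$.*

*(ii) If $(a,b)$ is independent of the standard $p\times p$ matrix $W$, then $\langle Qa,Wb\rangle=\chi\langle a,b\rangle+o_P(\|a\|\|b\|)$.*

*Proof.* For (i), $Y$ has the law of $G(G^\top G)^{-1/2}(Y^\top Y)^{1/2}$, where $G$ is independent with i.i.d. $\mathcal N(0,1)$ entries. The factor multiplying $G$ tends to $\Sigma^{1/2}$, and the law of large numbers applies.

For (ii), the left side is $a^\top|W|b$. The matrix $|W|$ has norm $O_P(1)$ and its law is invariant under orthogonal conjugation. Its quadratic form at an independent unit vector therefore concentrates around its normalized trace. Polarization finishes the proof. ∎

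**Lemma A.2 (Transmission).** *Let $f$ be $\tanh$ or the identity, and let $W=Q|W|$ be standard $p\times p$. Let $(u,P)$ be a vector and a matrix, jointly independent of $W$, with $\|u\|^2/p\to\sigma^2>0$. Then $\|f(Wu)\|^2/p\to\mathbb Ef(\sigma N)^2$ and*

$$Q^\top f(Wu)=\alpha u+\eta,\qquad \alpha\to\chi\,\mathbb Ef'(\sigma N),\qquad\|P\eta\|=O_P(\|P\|_F).$$

*Proof.* Take $\eta\perp u$, so that $\alpha=\langle Qu,f(Wu)\rangle/\|u\|^2$. The pair $(Qu,Wu)$ is orthogonally invariant. By Lemma A.1(ii), it has limiting variances $\sigma^2$ and covariance $\chi\sigma^2$. Lemma A.1(i) and Gaussian integration by parts give both limits.

If $O$ is orthogonal and $Ou=u$, replacing $W$ by $WO$ replaces $\eta$ by $O^\top\eta$. Given $(u,P,\|\eta\|)$, the vector $\eta$ is thus uniform on a sphere in $u^\perp$. The conditional mean of $\|P\eta\|^2$ is at most $\|P\|_F^2\|\eta\|^2/(p-1)$, and $\|\eta\|^2=O_P(p)$. ∎

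### A.2 Change of activation

The construction produces noisy neurons, so we first rewrite the target using smoothed activations. The density argument is classical [18].

**Lemma A.3.** *Fix $\tau_1,\dots,\tau_D>0$ and put $\bar f_j(t)=\mathbb E\tanh(t+\tau_jN)$. For every $\varepsilon>0$ there is an integer $\Lambda'$ such that every $\psi$ as in Theorem 3.3 admits a network*

$$\bar\psi^0=x,\qquad\bar\psi^j=\bar f_j(A_j\bar\psi^{j-1})\in\mathbb R^{\Lambda'd}$$

*and a matrix $\bar B$ with $\|A_j\|,\|\bar B\|\le\Lambda'$ and $\mathbb E\|\bar B\bar\psi^D-\psi\|^2\le\varepsilon d$.*

*Proof.* The Fourier transform of $\tanh'$ gives

$$\bar f_j^{(2l+1)}(0)=(-1)^l\int s^{2l}e^{-\tau_j^2s^2/2}\frac{s}{2\sinh(\pi s/2)}\,ds\ne0\qquad(l\ge0).\tag{A.1}$$

Suppose a finite signed measure $\mu$ annihilates $e^{-|t|}\bar f_j(bt)$ for all $b\in\mathbb R$. Differentiating at $b=0$ shows that all odd moments of $e^{-|t|}\mu$ vanish. Its sine transform is analytic in a strip, so it vanishes identically. Hence $\mu$ is symmetric and annihilates $e^{-|t|}g_j(t)$.

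By Hahn–Banach in $C_0(\mathbb R)$, for every $\delta_j>0$ there is a finite sum $\tilde g_j(t)=\sum_lc_l\bar f_j(b_lt)$ with $|g_j(t)-\tilde g_j(t)|\le\delta_je^{|t|}$.

Each pre-activation $h$ of $\psi$ is an odd $C$-Lipschitz function of $x$, so $\mathbb Ee^{2|h|}\le C$ by Gaussian concentration. Replace every $g_j$ by $\tilde g_j$, and let $e_j\sqrt d$ be the resulting $L^2$ error at layer $j$. Then

$$e_0=0,\qquad e_j\le C\delta_j+\Lambda\operatorname{Lip}(\tilde g_j)\,e_{j-1}.$$

Choosing $\delta_D,\delta_{D-1},\dots,\delta_1$ in this order gives $e_D^2\le\varepsilon$. Finally, split each $\tilde g_j$ neuron into its finitely many $\bar f_j$ neurons, absorb $b_l,c_l$ into the adjacent matrices, and pad with zeros. ∎

### A.3 Proof of Theorem 3.3

**Construction.** Supersets of sets outside $\mathcal I$ are outside $\mathcal I$. We can therefore choose $0=\ell_0<\dots<\ell_D=L$ so that no block $(\ell_{j-1},\ell_j]$ belongs to $\mathcal I$. Apply Lemma A.3 with $\tau_j=\sigma_{\ell_j}$ and accuracy $\varepsilon/4$. For an integer $r\ge2$, set

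$$\bar d=\Lambda'd,\qquad r_j=r^{D+1-j},\qquad s_j=r_j\bar d,\qquad p=r_0\bar d .$$

To make all layers square, use $u^0=\sqrt{p/d}\,(x,0)\in\mathbb R^p$ as the input. The actual first layer is $\sqrt{p/d}$ times the first $d$ columns of the square one. It is standard whenever the square one is.

For $j\ge1$, let $U_j\in\mathbb R^{s_j\times\bar d}$ stack $r_j$ copies of the identity. Define the following matrices, each with $p$ columns:

$$B_0=\sqrt{d/p}\,(I_d,0),\qquad B_j=r_j^{-1}(U_j^\top,0),\qquad P_j=\gamma_j^{-1}U_jA_jB_{j-1},$$

where $\gamma_j=\prod_{\ell_{j-1}<\ell<\ell_j}\chi\kappa_\ell>0$. Since $\|B_j\|\le r_j^{-1/2}$ and $\|U_j\|=r_j^{1/2}$, we have $\|P_j\|\le C/\sqrt r$.

Sample the blocks independently. In block $j$, let the layers $W_\ell=Q_\ell|W_\ell|$ with $\ell_{j-1}<\ell<\ell_j$ be independent and standard, and put

$$R=Q_{\ell_j-1}\cdots Q_{\ell_{j-1}+1}.$$

Take further independent standard matrices $Y\in\mathbb R^{s_j\times p}$ and $Y'\in\mathbb R^{(p-s_j)\times p}$, and set

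$$\tilde Y=(YY^\top)^{1/2}\bigl[(Y+P_j)(Y+P_j)^\top\bigr]^{-1/2}(Y+P_j),\qquad W_{\ell_j}=\begin{pmatrix}\tilde YR^\top\\ Y'\end{pmatrix}.$$

The inverse exists almost surely.

**The law of the weights.** Since $\tilde Y\tilde Y^\top=YY^\top$, we have $\tilde Y=YO$ for an orthogonal $O$ depending only on $Y$.

Omit one layer $\ell$ with $\ell_{j-1}<\ell<\ell_j$, and condition on the other layers in this range. The factor $Q_\ell$ makes $R$ Haar distributed and independent of $(Y,Y')$. The same is then true of $OR^\top$, so $W_{\ell_j}$ is conditionally standard.

Thus omitting any one layer of a block leaves independent standard matrices; for the last layer this holds by construction. Every $S\in\mathcal I$ omits a layer from each block, so the network is $\mathcal I$-Gaussian.

**The features.** Let $r,d\to\infty$ along any sequence, with any admissible matrices $A_j$. We prove by induction on $j$, in probability over the input and the weights, that

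$$\|u^{\ell_j}\|^2/p\to\sigma_{\ell_j+1}^2,\qquad\|B_ju^{\ell_j}-\bar\psi^j\|^2/\bar d\to0.\tag{A.2}$$

The case $j=0$ is immediate. For the induction step, put $v=u^{\ell_j-1}$. Apply Lemma A.2 at each layer $\ell_{j-1}<\ell<\ell_j$, with $P=P_jQ_{\ell_{j-1}+1}^\top\cdots Q_{\ell-1}^\top$. This matrix has $\|P\|_F\le C\sqrt{s_j/r}$. We obtain $\|v\|^2/p\to\tau_j^2$ and, with errors measured in Euclidean norm,

$$P_jR^\top v=(\gamma_j+o_P(1))\,P_ju^{\ell_{j-1}}+o_P(\sqrt{s_j})=U_jA_j\bar\psi^{j-1}+o_P(\sqrt{s_j}).$$

Also, $YR^\top v=(\|v\|/\sqrt p)\,\xi$, where $\xi\sim\mathcal N(0,I_{s_j})$ is independent of $x$.

Since $s_j/p\le1/r$ and $\|P_j\|\to0$, the factor multiplying $Y+P_j$ in $\tilde Y$ tends to the identity in operator norm. The first $s_j$ pre-activations of layer $\ell_j$ are therefore

$$\tilde YR^\top v=U_jA_j\bar\psi^{j-1}+\tau_j\xi+o_P(\sqrt{s_j}).\tag{A.3}$$

It follows that

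$$B_ju^{\ell_j}=r_j^{-1}U_j^\top\tanh\bigl(U_jA_j\bar\psi^{j-1}+\tau_j\xi\bigr)+o_P(\sqrt{\bar d}).$$

Given $x$, the first term has mean $\bar\psi^j$ and total variance at most $\bar d/r_j$. This proves the second limit in (A.2). The first holds because $Y'$ is independent of $v$, $s_j/p\to0$ and $|\tanh|\le1$.

The entries of $B_Du^L$ and $\bar\psi^D$ are bounded by one, so for $j=D$ the second limit also holds in mean. The sequence was arbitrary. Hence the mean error is uniformly small once both $r$ and $d$ exceed a constant. Fix a sufficiently large $r$, and take $K=r^{D+1}\Lambda'$ and $B=\bar BB_D$, for which $\|B\|\le\Lambda'/\sqrt r$. ∎

### A.4 Proof of Theorem 4.1(a)

With probability tending to one, $\|W_1\|_F^2\le2p$ and $\|W_\ell\|\le3$ for $\ell\ge2$. The traces $\rho_\ell$ are then bounded in terms of $L$ alone, so $\prod_\ell\kappa^1_\ell\ge c_0$ for some $c_0=c_0(L)>0$. Consequently

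$$\Omega_L^{\rm lin}\succeq c_0^2\,(W_L\cdots W_1)(W_L\cdots W_1)^\top .$$

Use the construction with one block, $\bar d=d$ and $A_1=(2/c_0)I$. Repeat the derivation of (A.3) with the same weights and identity activations, as Lemma A.2 permits. The first $s_1$ coordinates of $W_L\cdots W_1x$ equal

$$a\,U_1x+\xi+o_P(\sqrt{s_1}),\qquad a=\frac{2}{c_0\,\kappa_1\cdots\kappa_{L-1}}\ge\frac2{c_0}.$$

Their squared norm divided by $s_1$ tends to $a^2+1$. Thus $\sum_{i\le s_1}(\Omega_L^{\rm lin})_{ii}\ge4s_1$ with probability tending to one as $r,d\to\infty$. Since $\Omega_{ii}\le1$, the Frobenius error is then at least $3\sqrt{s_1}\ge\sqrt d$. Fixing a large $r$ finishes the proof. ∎

## B The lower bound

### B.1 Flattenings of the tree tensor

Let $\mathcal L$ be the set of leaves, and fix $\theta\in\{\pm1\}^m$. Then $\theta^\top z/\sqrt m=\langle t,\bigotimes_{\omega}x_\omega\rangle$, where

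$$t\bigl((i_\omega)_{\omega\in\mathcal L}\bigr)=m^{-1/2}\sum\theta_{i_o}\prod_{w\ne o}(H_w)_{i_{\mathrm{parent}(w)},\,i_w}$$

and the sum is over the indices of the internal vertices. For $A\subseteq\mathcal L$, let $t_A$ be the flattening of $t$ with the indices in $A$ as rows and the others as columns.

A *branch* at an internal vertex $v$ is a component of the tree with $v$ removed. There are at least three. For a branch $b$, define a tensor $\alpha_i^b$ on its leaves as follows. Fix $i_v=i$, multiply the factors belonging to $b$, and sum over its internal indices. These factors include the edge to $v$, and also $\theta$ if $o\in b$.

The family $(\alpha^b_i)_{i\le m}$ is orthonormal, by induction on the size of $b$. Indeed, it is an orthogonal matrix applied either to the coordinate basis at a leaf, or to the family $(\bigotimes_{b'}\alpha_j^{b'})_j$ formed from the other branches at the neighbour of $v$. At every internal vertex,

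$$t=m^{-1/2}\sum_i\pm\bigotimes_b\alpha_i^b.\tag{B.1}$$

For non-empty $A\subseteq\mathcal L$, let $h(A)$ be the height of its lowest common ancestor, with leaves at height zero. Call $A$ *regular* if it is a singleton, or a union of the complete leaf sets of some children of this ancestor.

**Lemma B.1.** *Suppose $A\neq\emptyset$ misses one of the three branches at the root. If $A$ is regular, then $\operatorname{rank}t_A\le m$. Otherwise $\|t_A\|^2\le8\log m/m^2$.*

*Proof.* The first claim follows from (B.1).

For the second, call a set of leaves *mixed* if it meets both $A$ and $A^c$. Some child $w$ of the lowest common ancestor of $A$ has a mixed leaf set. The other side of the edge above $w$ is also mixed, since it contains an element of $A$ and the missed branch.

Take a maximal path $v_0,\dots,v_s$, with $s\ge1$, all of whose edges have two mixed sides. Its vertices are internal. For an edge at $v_0$ off the path, the side containing $v_0$ is mixed. By maximality, the branch on its other side is not mixed. The union of these branches is mixed, so one lies in $A$ and another in $A^c$. The same holds at $v_s$.

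Expanding along the path gives

$$t=m^{-1/2}\sum_{i_0,\dots,i_s}\pm\prod_{l=1}^sO^l_{i_{l-1}i_l}\bigotimes_{l=0}^s\phi^l_{i_l}.$$

Here each $O^l$ is some $H_w$ or its transpose, and $\phi_i^l$ is the tensor product of $\alpha_i^b$ over the branches at $v_l$ off the path. Each family $(\phi^l_i)_i$ is orthonormal.

Let $t^{ij}$ be the part with $i_0=i$ and $i_s=j$. Each of these two indices labels an orthonormal factor inside $A$ and another inside $A^c$. The matrices $t^{ij}_A$ therefore have mutually orthogonal column spaces and mutually orthogonal row spaces. With $\Pi^l=O^l\odot O^l$,

$$\|t_A\|^2\le\max_{i,j}\|t^{ij}_A\|_F^2=m^{-1}\max_{i,j}(\Pi^1\cdots\Pi^s)_{ij}\le\frac{8\log m}{m^2},$$

because each $\Pi^l$ is doubly stochastic with entries at most $8\log m/m$. ∎

### B.2 Derivatives of the student

Choose a constant $\Gamma\geq1$ such that $\max_\ell\|W_\ell\|\le\Gamma$ with probability at least $1-e^{-cd}$. We work on this event and put $\bar W_\ell=W_\ell/\Gamma$. A *link from $a$ to $b$*, for $0\le a\le b\le L$, is a matrix

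$$J=\Delta_b\bar W_b\Delta_{b-1}\cdots\bar W_{a+1}\Delta_a,$$

where the $\Delta_\ell$ are arbitrary diagonal contractions. For $a=b$ it is a diagonal contraction.

Let $X*Y$ be the matrix whose $i$-th row is the tensor product of the $i$-th rows of $X$ and $Y$. It consists of some of the rows of $X\otimes Y$.

A *diagram* is a binary tree whose nodes are subsets of $\mathcal L$. Its terminal nodes are singletons, and every other node is the disjoint union of its two children. Each node $A$ has a label $\ell(A)\in\{0,\dots,L\}$. Labels are zero on singletons and non-decreasing towards the root. Each edge carries a link from the label of the child to that of the parent.

Define matrices with $p_{\ell(A)}$ rows, where $p_0=d$, by

$$S_{\{\omega\}}=\partial x/\partial x_\omega,\qquad S_A=(J_1S_{A_1})*(J_2S_{A_2}).$$

Here $A_1,A_2$ are the children of $A$ and $J_1,J_2$ are their links. All these matrices are contractions.

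Write $\partial_Au^\ell$ for the mixed derivative with one differentiation in each block $x_\omega$, $\omega\in A$. We view it as a matrix with $p_\ell$ rows.

**Lemma B.2.** *Suppose $f_\ell\in C^q$ and $\|f_\ell^{(j)}\|_\infty\le C\delta^{1-j}$ for $1\le j\le q$. At every $x$, the matrix $\partial_Au^\ell$ is a linear combination of matrices $JS_A$, where $S_A$ comes from a diagram with root $A$ and $J$ is a link ending at $\ell$. The absolute values of the coefficients sum to at most $C\delta^{1-|A|}$.*

*Proof.* For $\ell=0$, derivatives with $|A|\ge2$ vanish and the claim is clear. For $\ell\ge1$, the chain rule gives

$$\partial_Au^\ell=\sum_{\{A_1,\dots,A_j\}}\operatorname{diag}\bigl(f_\ell^{(j)}(W_\ell u^{\ell-1})\bigr)\bigl[(W_\ell\partial_{A_1}u^{\ell-1})*\dots*(W_\ell\partial_{A_j}u^{\ell-1})\bigr],$$

where the sum is over partitions of $A$. Insert the induction hypothesis. For $j=1$, the link is extended by one layer. For $j\ge2$, bracket the product from the left, give the new nodes the label $\ell$, and join them by identity links. The power of $\delta$ is $(1-j)+\sum_i(1-|A_i|)=1-|A|$. ∎

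### B.3 Links over independent layers

Let $\mathcal M$ be the class of matrices all of whose rows and columns have $\ell^1$ norm at most one. By Cauchy–Schwarz, it contains the entrywise product of any two contractions.

A non-negative matrix with row and column sums at most one is a convex combination of partial permutation matrices [19, Section 3.2]. Hence each member of $\mathcal M$ is a convex combination of signed partial permutation matrices.

**Lemma B.3.** *With probability at least $1-e^{-cd}$, the bound*

$$\sum_{i\le m}\max_j\,(JMH_w^\top)_{ji}^2\le C\log d$$

*holds simultaneously for all $w\ne o$, all links $J$ from $a$ to $b$ with $(a,b]\in\mathcal I$, and all $p_a\times m$ matrices $M\in\mathcal M$.*

*Proof.* If $a=b$, every entry of $JMH_w^\top$ is at most $\max_{i,j}|(H_w)_{ij}|$ in absolute value, and flatness gives the claim.

Let $a<b$. The left side is convex in $M$ and in each $\Delta_\ell$ separately. It suffices to treat signed partial permutations $M$ and diagonal sign matrices $\Delta_\ell$. There are at most $e^{Cd\log d}$ choices.

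Fix one. By Definition 2.3, $JMH_w^\top=\Delta_bZY$, where $Z$ is standard and independent of $Y$. On our norm event, $\|Y\|\le\sqrt\Lambda$. Condition only on $Y$, with $\|Y\|\le\sqrt\Lambda$, and put

$$G(Z)=\Bigl(\sum_i\max_j(ZY)_{ji}^2\Bigr)^{1/2}.$$

The entries of $ZY$ are centered Gaussians of variance at most $C/d$, so $\mathbb EG^2\le C\log d$. Moreover, $G$ is $\sqrt\Lambda$-Lipschitz in the Frobenius norm. Gaussian concentration gives

$$\mathbb P(G>\mathbb EG+s)\le e^{-cds^2}.$$

Take $s$ to be a large multiple of $\sqrt{\log d}$ and apply a union bound. ∎

### B.4 Proof of Theorem 3.4

**Lemma B.4.** *Let $\nu(\mathcal I)<D$. On the norm event and the event of Lemma B.3, every diagram with root $\mathcal L$ satisfies $\|S_{\mathcal L}t\|^2\le C\log d/m$, for every $\theta\in\{\pm1\}^m$.*

*Proof.* We have $\|S_At_A\|_F=\|(S_A\otimes I)t\|$. Passing from a node to its parent applies a contraction to this vector. Hence, for every node $A$,

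$$\|S_{\mathcal L}t\|\le\|S_At_A\|_F.$$

It suffices to find one node where the right side is small.

Set $b_0=0$. Let $b_h$ be the least $b\le L$ with $(b_{h-1},b]\notin\mathcal I$, and set $b_h=\infty$ if there is none. Since $\nu(\mathcal I)<D$, we have $b_D=\infty$.

Call a node *good* if it is regular and $\ell(A)\ge b_{h(A)}$. Singletons are good. A good node has $h(A)<D$, so it lies in a single branch at $o$. In particular, $\mathcal L$ is not good.

Choose a node $A$ that is not good, but all of whose proper descendants are good. Its children $A_1,A_2$ each lie in one branch at $o$. Thus $A$ misses one of the three branches, and Lemma B.1 applies.

*Case 1: $A$ is not regular.* Let $P$ be the orthogonal projection onto the column space of $t_{A_1}$. It has rank at most $m$, and $t_A=(P\otimes I)t_A$. The rows of $J_2S_{A_2}$ have norm at most one, so

$$\|S_At_A\|_F^2\le\|(J_1S_{A_1}P)*(J_2S_{A_2})\|_F^2\,\|t_A\|^2\le\|P\|_F^2\,\|t_A\|^2\le\frac{8\log m}m .$$

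*Case 2: $A$ is regular and $\ell(A)<b_h$, where $h=h(A)$.* For $i=1,2$,

$$b_{h(A_i)}\le\ell(A_i)\le\ell(A)<b_h,$$

so $h(A_i)<h$. By regularity of $A$, the sets $A_1,A_2$ must be the complete leaf sets of two siblings $w,w'$ of height $h-1$. Therefore $b_{h-1}\le\ell(A_1)\le\ell(A)<b_h$, and the link $J_1$ spans an interval in $\mathcal I$.

Let $\alpha_i,\alpha_i'$ be the tensors of these two branches at their common parent. Let $X,X'$ have columns $J_1S_{A_1}\alpha_i$ and $J_2S_{A_2}\alpha'_i$. The columns of $X'$ have norm at most one, so (B.1) gives

$$\|S_At_A\|_F^2=\frac1m\sum_{i,j}X_{ji}^2(X'_{ji})^2\le\frac1m\sum_i\max_jX_{ji}^2.\tag{B.2}$$

Write $\alpha_i=\sum_l(H_w)_{il}T_l$. Here $T_l$ is the $l$-th coordinate vector if $w$ is a leaf, and otherwise is the product of the three tensors $\alpha_l^b$ of the branches below $w$. Then $X=J_1MH_w^\top$, where $M$ has columns $S_{A_1}T_l$.

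We claim that $M\in\mathcal M$. If $w$ is a leaf, $M$ is a coordinate embedding. Otherwise $A_1$ has two good children in the diagram. One of them meets at least two of the three branches below $w$. Being regular, it is a union of such branches, and so is the other child.

Thus $T_l=T_l'\otimes T_l''$ along this split, with both families orthonormal. By the definition of $S_{A_1}$, the matrix $M$ is an entrywise product of two contractions. This proves the claim, and Lemma B.3 bounds (B.2) by $C\log d/m$. ∎

We now prove the theorem. Suppose first that the activations satisfy the hypothesis of Lemma B.2. Gaussian integration by parts, once in each input block, gives

$$m^{-1/2}\,(\mathbb E_x\varphi z^\top)\,\theta=\mathbb E_x[\partial_{\mathcal L}u^L]\,t .$$

The diagonal matrices in Lemma B.2 depend on $x$, but Lemma B.4 holds for all diagrams simultaneously. Hence

$$\|(\mathbb E_x\varphi z^\top)\theta\|^2\le C\delta^{2-2q}\log d .$$

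Averaging over $\theta$ gives the same bound for $\|\mathbb E_x\varphi z^\top\|_F^2$. Taking $\delta=1$ proves the smooth case.

For Lipschitz activations, convolve each $f_\ell$ with a smooth probability density supported in $[-\delta,\delta]$, obtained by rescaling a fixed one. The resulting network $\varphi_\delta$ satisfies the hypothesis of Lemma B.2, and $\|\varphi-\varphi_\delta\|\le C\delta\sqrt d$ pointwise. The coordinates of $z$ are orthonormal, so Bessel's inequality yields

$$\|\mathbb E_x\varphi z^\top\|_F\le C\delta^{1-q}\sqrt{\log d}+C\delta\sqrt d .$$

Choose $\delta=(\log d/d)^{1/(2q)}$. ∎

### B.5 Proof of Lemma 3.5

Let $\psi^h$ be layer $h$ of the teacher, with $\psi^0=x$. By Lemma A.2, $\|\psi^{h-1}\|^2/d\to\sigma_h^2$.

Give each vertex $v$ of height $h$ a set $I_v$ of $m$ coordinates of $\psi^h$, with disjoint sets for vertices of equal height. For leaves, use the blocks $x_\omega$. For a child $w$ of $v$, let $H_w$ be the orthogonal polar factor of the block of $V_h$ with rows $I_v$ and columns $I_w$.

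These matrices are Haar distributed, so $\mathbb P(|(H_w)_{ij}|>s)\le2e^{-ms^2/2}$. A union bound gives flatness with probability $1-o(1)$.

We show by induction on the height that, in probability over $(V,x)$,

$$\|z_v\|^2/m\to1,\qquad\langle z_v,\psi^h_{I_v}\rangle/m\to\beta_h,$$

with $\beta_0=1$. Let $w_1,w_2,w_3$ be the children of $v$, and put

$$y_0=(V_h\psi^{h-1})_{I_v},\qquad y_i=H_{w_i}z_{w_i}\quad(i=1,2,3).$$

Multiplying the rows $I_v$ of $V_h$ by an orthogonal matrix shows that these four vectors are jointly orthogonally invariant. Their squared norms divided by $m$ tend to $\sigma_h^2,1,1,1$.

Given the input and the lower layers, $y_1,y_2,y_3$ are independent and uniform on spheres. Their mutual inner products are therefore $o_P(m)$.

In $\langle y_0,y_i\rangle$, the columns of $V_h$ outside $I_{w_i}$ contribute $O_P(\sqrt m)$ by independence. The remaining block is $\sqrt{m/d}$ times a standard matrix. Lemma A.1(ii) then gives $\langle y_0,y_i\rangle/m\to\chi\beta_{h-1}/\sqrt q$.

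Since $z_v=y_1\odot y_2\odot y_3$ and $\psi^h_{I_v}=\tanh(y_0)$, Lemma A.1(i) and three Gaussian integrations by parts prove both limits, with

$$\beta_h=\Bigl(\frac{\chi\,\beta_{h-1}}{\sqrt q}\Bigr)^3\,\mathbb E\tanh'''(\sigma_hN).$$

This is non-zero by (A.1).

Finally, $\langle z,\psi^D_{I_o}\rangle/m$ has second moment at most $\mathbb E\|z\|^2/m=1$, so it converges to $\beta_D$ in $L^1$. Taking the conditional expectation given $V$ proves the lemma. ∎
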